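# The Posterior as Its Own Prior: PAC-Bayesian Bounds from the Effective Number of Parameters

Claude

*Autonomous unpublished manuscript*

A PAC-Bayesian bound charges a randomised rule $Q$ its relative entropy from a prior which was fixed before the data were seen. We prove that in Gaussian process (GP) models this prior can be replaced by the Bayesian posterior, computed from the very sample on which the bound is evaluated. The price is the *effective number of parameters* of that posterior, together with a constant factor in the complexity term. No divergence from the original prior remains, so the bound contains neither a log-determinant nor a norm of the fitted function. It holds for every kernel and every data distribution. The likelihood must be smooth and log-concave and satisfy a curvature condition, as logit, probit, softmax and Gaussian noise do. The loss must be bounded, and maximal on cases of very low likelihood. We obtain consequences for binary and multi-class classification, for deterministic Bayes predictors, and for regression with clipped squared loss. Our constants are not optimised, and we make no claim of numerical tightness.

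Section 1 describes the problem and the model class. In Section 2 we state and prove the main theorem and extend it to Bayes predictors. Section 3 specialises the results to standard GP models. Earlier work is reviewed in Section 4, three examples in Section 5 show the reach and the limits of the theorem, and Section 6 concludes.

## 1 Data-dependent Bounds and the Effective Number of Parameters

### 1.1 The Need for Another Complexity Measure

Seeger [1] applied McAllester's theorem [2] to GP classification. With probability at least $1-\delta$ over a sample $S$ of size $n$, every $Q$ satisfies

$$\mathrm{gen}(Q)\le \mathrm{emp}(S,Q)+\sqrt{2\varepsilon\,\mathrm{emp}(S,Q)}+2\varepsilon,\qquad \varepsilon=\frac1n\Big(D[Q\,\|\,P]+\log\frac{n+1}{\delta}\Big).\tag{1}$$

For Gaussian $Q$, the term $D[Q\,\|\,P]$ contains a log-determinant, which measures how far the distribution has contracted, and a squared norm, which measures how far it has moved. Either can be arbitrarily large in a model with a single parameter. In the experiments of [1, §3.5.6], the bound favoured solutions which were too smooth.

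Seeger asks whether other complexity measures can be used (§3.2.6.1). He also points out that an effective number of parameters would need an unambiguous, computable definition to be of use (§3.2.3). He leaves open the treatment of multi-class GP methods (§3.3.1), a Bayes classifier bound which scales as $1/n$ at small empirical error (§3.4.1.1), and regression (§3.4.1.2). We approach these questions through one theorem.

### 1.2 Models, Losses and the Quantity $d_S$

The sample $S=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, is drawn i.i.d. from an unknown distribution. The parameter $w$ is a latent function $u:\mathcal X\to\mathbb R^k$. The prior $P$ is a Gaussian process with arbitrary mean and kernel, chosen independently of $S$. We assume joint measurability throughout. The likelihood is proportional to $e^{-\ell(w,z)}$, where $\ell(w,z)=\ell_y(u(x))$, and the posterior is

$$dP_S(w)=Z_S^{-1}\exp\Big(-\sum_{i=1}^n\ell(w,z_i)\Big)\,dP(w).$$

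Performance is measured by a loss $L$. We write

$$\mathrm{gen}(Q)=\mathbb E_{w\sim Q}\mathbb E_zL(w,z),\qquad \mathrm{emp}(S,Q)=\frac1n\sum_i\mathbb E_{w\sim Q}L(w,z_i).$$

Fix numbers $M,\kappa>0$. We make two assumptions, neither of which involves the data distribution.

**(A)** Each $\ell_y:\mathbb R^k\to[0,\infty)$ is convex and smooth with bounded Hessian, and

$$\nabla\ell_y\nabla\ell_y^T\preceq\kappa\,\nabla^2\ell_y\quad\text{on }\{\ell_y\le M+5\}.$$

The bound on the Hessian only justifies differentiation and integration by parts. It enters no constant.

**(B)** $L(w,z)\in[0,1]$, and $L(w,z)=1$ whenever $\ell(w,z)>M$.

Let $\mathbf K$ and $\mathbf A$ be the covariance matrices of $\mathbf u=(u(x_i))_i$ under $P$ and under $P_S$. The *effective number of parameters* is

$$d_S=\operatorname{rank}\mathbf K-\operatorname{tr}(\mathbf K^{+}\mathbf A),$$

where $\mathbf K^+$ is the pseudo-inverse. It adds up, over directions, the fraction of prior variance which the data have removed. This is MacKay's quantity [3], with the exact posterior covariance in place of its Laplace approximation. We have $0\le d_S\le\operatorname{rank}\mathbf K$ by Lemma 1 below.

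From now on, $c$ and $C$ denote positive constants which depend only on $M$ and $\kappa$. They may change from line to line.

## 2 The PAC-Bayesian Theorem with the Posterior as Prior

### 2.1 Gibbs Rules and Committees

**Theorem 1.** *Assume (A) and (B), and fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. For any data distribution, with probability at least $1-\delta$ over $S$, all distributions $Q$ satisfy*

$$\mathrm{gen}(Q)\le(1+\lambda)\,\mathrm{emp}(S,Q)+\frac{C}{\lambda n}\Big(D[Q\,\|\,P_S]+d_S+\log\frac2\delta\Big).\tag{2}$$

*The constant does not depend on the prior, on $n$, or on the output dimension $k$.*

For exact inference, $Q=P_S$, the divergence vanishes. For approximate inference it equals $\log Z_S$ minus the variational lower bound attained by $Q$.

To compare with (1), take a union bound over $\lambda=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, and choose $\lambda$ within a factor two of $\min\{1,\sqrt{\varepsilon/\mathrm{emp}(S,Q)}\}$. With probability at least $1-\delta$, all $Q$ then satisfy

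$$\mathrm{gen}(Q)\le \mathrm{emp}(S,Q)+C\sqrt{\varepsilon\,\mathrm{emp}(S,Q)}+C\varepsilon,\qquad \varepsilon=\frac1n\Big(D[Q\,\|\,P_S]+d_S+\log\frac{2\log_2(4n)}{\delta}\Big).\tag{3}$$

We prove a more general statement, which we need for Bayes predictors. For a committee $\mathbf w=(w_1,\dots,w_m)$ let $L(\mathbf w,z)=\max_jL(w_j,z)$. Let $\mathrm{gen}_m(Q)$ and $\mathrm{emp}_m(S,Q)$ be the true and empirical means of this loss for $\mathbf w\sim Q^{\otimes m}$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $m\ge1$. With probability at least $1-\delta$, all $Q$ satisfy*

$$\mathrm{gen}_m(Q)\le(1+\lambda)\,\mathrm{emp}_m(S,Q)+\frac{Cm}{\lambda n}\Big(mD[Q\,\|\,P_S]+m\,d_S+\log\frac2\delta\Big).$$

Theorem 1 is the case $m=1$. The proof has two parts. The first (Sections 2.2–2.5) concerns one fixed sample. It shows that a random fraction of the well-fitted cases can be deleted, and the others slightly upweighted, at a cost governed by $d_S$. The second (Section 2.6) uses the deleted cases as a test set.

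### 2.2 Tools and Coordinates

We use the following known results.

- **Convex duality.** $\mathbb E_QF\le D[Q\,\|\,q]+\log\mathbb E_qe^F$.
- **Prékopa–Leindler inequality** (see [4]). If nonnegative functions satisfy $f_1(v)f_2(v')\le f_3(\frac{v+v'}2)^2$ for all $v,v'$, then $\int f_1\int f_2\le(\int f_3)^2$. Marginals of log-concave densities are log-concave.
- **Brascamp–Lieb inequality** [4]. Under a density $e^{-U}$ with $\nabla^2U\succeq\tau I$, we have $\operatorname{Var}F\le\tau^{-1}\mathbb E|\nabla F|^2$.
- **One-dimensional facts** (see [5, 6]). A log-concave density on $\mathbb R$ with standard deviation $\sigma$ has supremum between $1/(\sqrt{12}\sigma)$ and $1/\sigma$. It has mass at least $1/e$ on each side of its mean.
- **Kannan–Lovász–Simonovits (KLS) inequality** [7, 8]. There is an absolute constant $C_{\rm KLS}$ such that, for every log-concave density $\nu$ and every bounded, locally Lipschitz $F$,
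$$\mathbb E_\nu|F-\mathbb E_\nu F|\le C_{\rm KLS}\,\|\operatorname{Cov}\nu\|_{\rm op}^{1/2}\;\mathbb E_\nu|\nabla F|.\tag{4}$$
This form is equivalent to the Poincaré form by [9]. We apply it in dimension at most $k$. For fixed $k$ it is classical, and the recent dimension-free result is needed only to make $C$ independent of $k$.

**Clipping.** Fix a smooth nondecreasing function $\chi$ with $\chi(s)\le s$, equal to $s$ on $[0,M+4]$ and constant on $[M+5,\infty)$. Put $\hat\ell=\chi(\ell)$. Let $\varphi(s)$ be any of the functions

$$s,\qquad (s-a)^2\ \ (0\le a\le M+5),\qquad e^{as}\ \ (0\le a\le2).$$

For $F=\varphi\circ\chi$ we have $\nabla^2F(\ell)=F'(\ell)\nabla^2\ell+F''(\ell)\nabla\ell\nabla\ell^T$, which vanishes where $\ell>M+5$. By (A) there is therefore a constant $C_0\ge1$ such that

$$C_0\,\ell\pm\varphi(\hat\ell)\ \text{ is convex for all these }\varphi.\tag{5}$$

For $0\le\beta\le\beta_0:=1/(2C_0)$, define $\ell^\beta=\ell+\beta\hat\ell$. Then $\frac12\nabla^2\ell\preceq\nabla^2\ell^\beta\preceq\frac32\nabla^2\ell$. Write $J_Q(F)=\mathbb E_QF(v)-F(\mathbb E_Qv)$ for the gap in Jensen's inequality. It follows that

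$$|J_Q(\varphi(\hat\ell))|\le C_0J_Q(\ell),\qquad \tfrac12J_Q(\ell)\le J_Q(\ell^\beta)\le\tfrac32J_Q(\ell).\tag{6}$$

In particular, $\mathbb E_Q(\hat\ell-\hat\ell(\mathbb E_Qv))^2\le C_0J_Q(\ell)$.

**Coordinates.** Fix $S$ and let $N=\operatorname{rank}\mathbf K$. Under $P$, the vector $\mathbf u$ is an injective affine image of some $\omega\sim N(0,I_N)$. Let $\theta=\mathbb E_{P_S}\omega$ and $v=\omega-\theta$, and regard $\ell(w,z_i)$ as a function $\ell_i(v)$. Thus $v=0$ is the posterior mean. Put

$$\xi_i(v)=\hat\ell_i(v)-\hat\ell_i(0),\qquad \Xi(v)=\sum_{i=1}^n\xi_i(v)^2.$$

Let $\gamma_\tau=N(0,I_N/\tau)$. For a set $R\subset\{1,\dots,n\}$ of deleted cases, define

$$g_{R,\beta}(v)=\theta^Tv+\sum_{i\notin R}\big(\ell_i^\beta(v)-\ell_i^\beta(0)\big),\qquad H_{R,\beta}(\tau)=\log\int e^{-g_{R,\beta}}\,d\gamma_\tau,$$

and let $q_{R,\beta,\tau}$ be the probability measure proportional to $e^{-g_{R,\beta}}\gamma_\tau$. For $R=\emptyset$, $\beta=0$, $\tau=1$ we write $g_*$, $H_*$, $q_*$ and $\mathbb E_*$. The measure $q_*$ is the law of $v$ under $P_S$.

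For $q=q_{R,\beta,\tau}$ with mean $\mu$, set

$$d(q)=N-\tau\operatorname{tr}\operatorname{Cov}q,\qquad h_i=\mathbb E_q\big[(v-\mu)^T\nabla\ell_i^\beta(v)\big]\quad(i\notin R).$$

Note that $d(q_*)=d_S$. We call $h_i$ the *leverage* of case $i$.

**Lemma 1.** *For $q=q_{R,\beta,\tau}$ and any $Q$ with $D[Q\,\|\,q]<\infty$:*

*(a) $h_i\ge J_q(\ell_i^\beta)\ge0$ and $\sum_{i\notin R}h_i=d(q)$. Consequently $|J_q(\varphi(\hat\ell_i))|\le2C_0h_i$.*

*(b) $\frac\tau4|\mathbb E_Qv-\mu|^2\le D[Q\,\|\,q]$.*

*(c) $\mathbb E_Q\sum_{i\notin R}(\hat\ell_i(v)-\hat\ell_i(\mu))^2\le C\,(D[Q\,\|\,q]+d(q))$.*

*Proof.* Let $e^{-U}$ be the density of $q$. Convexity gives $\ell_i^\beta(v)-\ell_i^\beta(\mu)\le(v-\mu)^T\nabla\ell^\beta_i(v)$, and integration by parts gives $\mathbb E_q[(v-\mu)^T\nabla U]=N$. Together with (6), this proves (a).

Let $\Gamma(v,v')=U(v)+U(v')-2U(\frac{v+v'}2)$. Suppose that $F(v)\le G(v')+\Gamma(v,v')$ for all $v,v'$. Prékopa–Leindler yields $\mathbb E_qe^F\,\mathbb E_qe^{-G}\le1$. By Jensen's inequality and convex duality,

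$$\mathbb E_QF\le D[Q\,\|\,q]+\mathbb E_qG.$$

Since $\Gamma\ge\frac\tau4|v-v'|^2$, we may take $F=b^Tv$ and $G=b^Tv+|b|^2/\tau$. Optimising over $b$ gives (b).

For (c), use midpoint convexity of $2C_0\ell_i^\beta-(\hat\ell_i-a)^2$ with $a=\hat\ell_i(\frac{v+v'}2)$. Summing over $i$ gives $\sum_{i\notin R}(\hat\ell_i(v)-\hat\ell_i(v'))^2\le4C_0\Gamma(v,v')$. We may therefore take $F=(8C_0)^{-1}\sum_{i\notin R}(\hat\ell_i-\hat\ell_i(\mu))^2$ and $G=2F$. By (a), $\mathbb E_qG\le d(q)/2$. ∎

### 2.3 Deleting a Single Case

Deleting case $i$ multiplies the density by $e^{\ell_i^\beta}$, which is unbounded. Small leverage is nevertheless enough to control the normalisation.

**Lemma 2.** *There is a constant $c_1>0$ with the following property. Let $q=q_{R,\beta,\tau}$ have mean $\mu$, and let $i\notin R$. If $\ell_i(\mu)\le M+2$ and $h_i\le c_1$, then*

$$\log\mathbb E_q\,e^{\ell_i^\beta}\le\ell_i^\beta(\mu)+Ch_i.$$

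*Proof.* We drop the index $i$. For $s\in[0,1]$ let $Z_s=\mathbb E_qe^{s\ell^\beta}$ and $\nu_s=Z_s^{-1}e^{s\ell^\beta}q$. Each $\nu_s$ is log-concave, and $Z_s\ge1$ is finite and continuous in $s$.

The function $\ell$ depends on at most $k$ linear forms in $v$, and the claim is trivial if it is constant. Pass to the marginal on these forms, and change coordinates affinely so that $q$ has identity covariance. This does not change $h$. Define

$$A=\{\ell\le M+3\},\qquad T=\{M+3<\ell\le M+4\},\qquad A'=\{\ell>M+4\}.$$

By Lemma 1(a), $q(T\cup A')\le\mathbb E_q(\hat\ell-\hat\ell(\mu))^2\le2C_0h$. For small $c_1$ we thus have $q(A)\ge1/2$.

We first bound the gradient on $T$. The Bregman divergence

$$B(v',v)=\ell^\beta(v')-\ell^\beta(v)-\nabla\ell^\beta(v)^T(v'-v)$$

is nonnegative and has mean $h$ under $q\otimes q$. For $v\in T$ and $v'\in A$,

$$|\nabla\ell^\beta(v)^T(v'-v)|\le B(v',v)+2(M+4).$$

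The one-dimensional marginals of $q$ have density at most $1$. Hence, for fixed $v$, the left side is at least $|\nabla\ell^\beta(v)|/8$ on a subset of $A$ of measure at least $1/4$. Integrate over $v'\in A$ and $v\in T$. Since $|\nabla\ell|\le|\nabla\ell^\beta|$, we get

$$\mathbb E_q[\mathbf 1_T|\nabla\ell|]\le32\big(h+2(M+4)q(T)\big)\le Ch.\tag{7}$$

Next put $b=e^{2(M+5)}$, and suppose that $Z_s\le4b$. Then $\nu_s\ge q/(4b)$ everywhere and $\nu_s\le bq$ on $T$. In particular $\nu_s(A)\ge1/(8b)$. Moreover, every one-dimensional marginal density of $\nu_s$ has supremum at least $1/(4\sqrt{12}\,b)$, so $\|\operatorname{Cov}\nu_s\|_{\rm op}\le C$.

Apply (4) to $F=\min\{1,(\ell-M-3)_+\}$, which is $0$ on $A$ and $1$ on $A'$. By (7),

$$\nu_s(A)\,\nu_s(A')\le\mathbb E_{\nu_s}|F-\mathbb E_{\nu_s}F|\le Ch.$$

Thus $\nu_s(A')\le Ch\le1/2$ if $c_1$ is small. Using Lemma 1(a) once more,

$$Z_s\big(1-\nu_s(A')\big)=\mathbb E_q[\mathbf 1_{A\cup T}\,e^{s\ell^\beta}]\le\mathbb E_qe^{(1+\beta)\hat\ell}\le\min\big\{b,\ e^{\ell^\beta(\mu)}+2C_0h\big\}.\tag{8}$$

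We have shown that $Z_s\le4b$ implies $Z_s\le2b$. Since $Z_0=1$, continuity gives $Z_s\le2b$ on all of $[0,1]$. Hence (8) and the bound on $\nu_s(A')$ hold at $s=1$. Taking logarithms proves the claim. ∎

### 2.4 Changing the Scale of the Prior

To iterate Lemma 2, we must control the total leverage after many deletions. We do this by working at prior precision $\tau=4$ instead of $\tau=1$. At that precision, the total leverage is bounded in terms of the very log-evidence ratio which we are trying to estimate.

The next lemma is a functional form of the Gaussian (B)-theorem [10], optimised over translations as in [11]; see also [12]. We prove the version we need by the method of [10].

**Lemma 3.** *Let $g$ be smooth and convex on $\mathbb R^N$, and let $H(\tau)=\log\int e^{-g}d\gamma_\tau$. Let $q\propto e^{-g}\gamma_\tau$ have mean $\mu$, and put $d(q)=N-\tau\operatorname{tr}\operatorname{Cov}q$. Then for all $\sigma>0$,*

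$$H(\sigma)\le H(\tau)+\frac{d(q)}2\log\frac\sigma\tau+\frac{\tau^2|\mu|^2}2\Big(\frac1\sigma-\frac1\tau\Big).$$

*Proof.* We first show that for a smooth density $e^{-V}$ with $\nabla^2V\succeq I$, and any polynomial $f$,

$$\operatorname{Var}f\le\tfrac12\mathbb E|\nabla f-\mathbb E\nabla f|^2+|\mathbb E\nabla f|^2.\tag{9}$$

Let $\mathcal L\psi=\Delta\psi-\nabla V^T\nabla\psi$ for smooth, compactly supported $\psi$. Bochner's identity, followed by Brascamp–Lieb applied to each partial derivative, gives

$$\mathbb E(\mathcal L\psi)^2\ge\mathbb E\|\nabla^2\psi\|_{\rm HS}^2+\mathbb E|\nabla\psi|^2\ge2\,\mathbb E|\nabla\psi-\mathbb E\nabla\psi|^2+|\mathbb E\nabla\psi|^2.$$

Integration by parts gives

$$\operatorname{Var}f-\mathbb E(f-\mathbb Ef+\mathcal L\psi)^2=2\,\mathbb E\nabla f^T\nabla\psi-\mathbb E(\mathcal L\psi)^2.$$

Split both gradients into their means and centred parts, and complete the squares. The last expression is then at most the right side of (9). The functions $\mathcal L\psi$ are dense among the mean-zero functions in $L^2(e^{-V})$ [10], so (9) follows.

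We may assume that $g$ is strongly convex, by adding a small multiple of $|v|^2$ and passing to the limit by dominated convergence. Define

$$F(t,a)=\log\int e^{-g(v)-\tau\mu^Tv}\,N(v\mid a,e^{-t}I)\,dv,\qquad\Psi(t)=\max_aF(t,a).$$

We have $F(t,a)\to-\infty$ as $|a|\to\infty$, and $\nabla_a^2F\prec0$ by Brascamp–Lieb. The maximiser $a(t)$ is therefore unique and smooth. It is characterised by being the mean of the normalised integrand.

At $a=a(t)$, the variable $x=e^{t/2}(v-a)$ is centred, and (9) applies to its law. For any vector $b$, direct differentiation gives

$$\frac{d^2}{dr^2}\Big|_{r=0}F(t+r,\,a+re^{-t/2}b)=\operatorname{Var}\big(\tfrac12|x|^2-b^Tx\big)-\tfrac12\mathbb E|x|^2-|b|^2\le0.$$

Since $\nabla_aF=0$ at $a(t)$, the choice $b=e^{t/2}a'(t)$ shows that $\Psi''(t)\le0$.

At $t=\log\tau$ and $a=\mu$, the normalised integrand is $q$. Hence $\mu$ is the maximiser, and

$$\Psi(\log\tau)=H(\tau)-\tfrac12\tau|\mu|^2,\qquad\Psi'(\log\tau)=\tfrac12d(q).$$

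On the other hand, $\Psi(\log\sigma)\ge F(\log\sigma,\tau\mu/\sigma)=H(\sigma)-\tau^2|\mu|^2/(2\sigma)$. The claim follows because $\Psi$ lies below its tangent at $\log\tau$. ∎

Now define

$$X(R,\beta)=H_{R,\beta}(4)-H_*,\qquad Y(R,\beta)=H_{R,\beta}(1)-H_*.$$

**Lemma 4.** *We have $X(\emptyset,0)\le d_S$. For all $R$ and $\beta\le\beta_0$, with $q=q_{R,\beta,4}$ and $\mu$ its mean,*

$$X\ge0,\qquad Y\le7X,\qquad d(q)+\sum_{i\notin R}\xi_i(\mu)^2\le C(X+d_S).$$

*Proof.* The first claim is Lemma 3 with $\tau=1$ and $\sigma=4$, because $q_*$ is centred. By Lemma 1(a) and (6),

$$0\le\mathbb E_*g_*=\sum_iJ_{q_*}(\ell_i)\le d_S,\qquad\mathbb E_*g_{R,\beta}\le\tfrac32\mathbb E_*g_*.$$

Let $\tilde q$ be the law of $v/2$ under $q_*$. Then $D[\tilde q\,\|\,\gamma_4]=D[q_*\,\|\,\gamma_1]=-\mathbb E_*g_*-H_*$. Convexity and $g_{R,\beta}(0)=0$ give $g_{R,\beta}(v/2)\le g_{R,\beta}(v)/2$. Therefore

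$$D[\tilde q\,\|\,q]=X-\mathbb E_*g_*+\mathbb E_*g_{R,\beta}(v/2)\le X.$$

Thus $X\ge0$, and $|\mu|^2\le X$ by Lemma 1(b). Lemma 3 with $\tau=4$ and $\sigma=1$ now gives

$$Y+d(q)\log2\le X+6|\mu|^2\le7X.$$

Also $0\le D[q_*\,\|\,q_{R,\beta,1}]=Y+\mathbb E_*(g_{R,\beta}-g_*)\le Y+d_S/2$. These two inequalities give the bounds on $Y$ and $d(q)$.

Finally,

$$\xi_i(\mu)^2\le2\,\mathbb E_{\tilde q}(\hat\ell_i-\hat\ell_i(\mu))^2+2\,\mathbb E_{\tilde q}\,\xi_i^2.$$

By Lemma 1(c), the first terms sum over $i\notin R$ to at most $C(X+d(q))$. By (6) and convexity, $\mathbb E_{\tilde q}\,\xi_i^2\le C_0J_{\tilde q}(\ell_i)\le\frac12C_0J_{q_*}(\ell_i)$, so the second terms sum to at most $C_0d_S$. ∎

### 2.5 Deleting a Random Subsample

Let $0<p\le\beta_0/2$ and $\beta=p/(1-p)\le\beta_0$. Call $\pi\in[0,1/2]^n$ *admissible* if $\pi_i=0$ whenever $\ell_i(0)>M+1$. Under $\mathbb E_\pi$, each $i$ belongs to $R$ independently with probability $\pi_i$. Put $\Pi=\sum_i(\pi_i-p)^2$.

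**Lemma 5.** *For admissible $\pi$, we have $\log\mathbb E_\pi\,e^{-Y(R,\beta)}\ge-C(d_S+\Pi)$.*

*Proof.* During the time interval $[0,1]$, delete case $i$ at rate $\rho_i=-\log(1-\pi_i)$, and let $R_t$ be the set deleted by time $t$. Let $\rho=-\log(1-p)$ and $\beta_t=e^{\rho t}-1$. Then $(R_1,\beta_1)$ has the law of $(R,\beta)$. Also $\rho_i,\rho\le1$ and $|\rho_i-\rho|\le2|\pi_i-p|$.

Consider $X=X(R_t,\beta_t)$, and let $\mu$ and $h_i$ refer to $q=q_{R_t,\beta_t,4}$. Between deletions, Lemma 1(a) gives

$$\partial_tX=-\rho(1+\beta_t)\sum_{i\notin R_t}\mathbb E_q\xi_i\le\sum_{i\notin R_t}\big(-\rho(1+\beta_t)\xi_i(\mu)+Ch_i\big).$$

Deleting $i$ changes $X$ by $\Delta_i=\log\mathbb E_q\exp(\ell_i^{\beta_t})-\ell_i^{\beta_t}(0)$. We claim that if $\rho_i>0$, then

$$\min\{\Delta_i,1\}\le(1+\beta_t)\xi_i(\mu)+C\big(h_i+\xi_i(\mu)^2\big).$$

Suppose first that $h_i\le c_1$ and $|\xi_i(\mu)|\le1$. Admissibility gives $\ell_i(0)\le M+1$, so $\ell_i(\mu)\le M+2$. Clipping is inactive at both points, and the claim is Lemma 2. In the remaining case $h_i+\xi_i(\mu)^2\ge\min\{c_1,1\}$, and the claim holds because $|\xi_i|\le M+5$.

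Combining these estimates with Lemma 4, we find a constant $C_1$ such that

$$\begin{aligned}\partial_tX+\sum_{i\notin R_t}\rho_i\min\{\Delta_i,1\}&\le\sum_{i\notin R_t}\Big((1+\beta_t)(\rho_i-\rho)\xi_i(\mu)+Ch_i+C\xi_i(\mu)^2\Big)\\&\le C_1(X+d_S+\Pi).\end{aligned}$$

Let $a(t)=7e^{C_1(1-t)}$ and $\Phi(t)=\mathbb E\,e^{-a(t)X(R_t,\beta_t)}$. For $a\ge1$ and every real $\Delta$ we have $1-e^{-a\Delta}\le a\min\{\Delta,1\}$. The forward equation of the finite Markov chain $R_t$ therefore gives

$$\Phi'(t)=-\mathbb E\Big[e^{-aX}\Big(a'X+a\,\partial_tX+\sum_{i\notin R_t}\rho_i(1-e^{-a\Delta_i})\Big)\Big]\ge-C_1a(t)(d_S+\Pi)\,\Phi(t).$$

Here the terms proportional to $X$ have cancelled, since $a'=-C_1a$. Integrating, and using $X(\emptyset,0)\le d_S$, we obtain $\log\Phi(1)\ge-a(0)(2d_S+\Pi)$. Finally, $Y\le7X=a(1)X$. ∎

Define the reweighted posterior of the retained cases by

$$dP_{S,R}(w)\propto\exp\Big(-\sum_{i\notin R}\ell^\beta(w,z_i)\Big)\,dP(w).$$

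For given $R$, it depends on the sample only through $(z_i)_{i\notin R}$. We write $\Xi(w)$ for $\Xi$ evaluated at the coordinate $v$ of $w$, and $\Xi(\mathbf w)=\sum_j\Xi(w_j)$.

**Lemma 6.** *If $\pi$ is admissible and $\max_i\pi_i\le\frac12e^{-2(M+5)}$, then for $P^{\otimes m}$-almost every $\mathbf w$,*

$$\log\mathbb E_\pi\prod_{j=1}^m\frac{dP_{S,R}}{dP_S}(w_j)\ge-Cm(d_S+\Pi)-C\,\Xi(\mathbf w).$$

*Proof.* For $i\in R$ we have $\ell_i(0)=\hat\ell_i(0)$ and $\ell_i\ge\hat\ell_i$. Hence

$$\log\frac{dP_{S,R}}{dP_S}=g_*-g_{R,\beta}-Y\ge\sum_{i\in R}\xi_i-\beta\sum_{i\notin R}\xi_i-Y.$$

Let $\bar\xi_i$ be the average of $\xi_i$ over the committee, and put

$$N_i=\pi_ie^{\bar\xi_i}+(1-\pi_i)e^{-\beta\bar\xi_i},\qquad\pi_i'=\pi_ie^{\bar\xi_i}/N_i.$$

By Jensen's inequality for the $m$-th power, the left side of the claim is at least

$$m\Big(\sum_i\log N_i+\log\mathbb E_{\pi'}e^{-Y}\Big).$$

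Concavity of the logarithm and $\beta=(1+\beta)p$ give

$$\log N_i\ge(1+\beta)(\pi_i-p)\bar\xi_i\ge-(\pi_i-p)^2-\bar\xi_i^2.$$

Since $\pi_i'\le e^{2(M+5)}\pi_i$, the vector $\pi'$ is admissible. It arises from $\pi$ by shifting the log-odds by $(1+\beta)\bar\xi_i$, so $|\pi_i'-\pi_i|\le|\bar\xi_i|$. Now apply Lemma 5 to $\pi'$, and use $m\sum_i\bar\xi_i^2\le\Xi(\mathbf w)$. ∎

### 2.6 Proof of Theorem 2

We work with $\lambda\le1/4$ and rescale at the end. Take $p=c\lambda/m$ with $c$ sufficiently small. For a committee $\mathbf w$, define the sample-independent quantities

$$\mathrm{gen}(\mathbf w)=\mathbb E_zL(\mathbf w,z),\qquad r=(1-\lambda)\,\mathrm{gen}(\mathbf w),\qquad a=\frac r{1-r}.$$

Note that $1+a\le1/\lambda$. Let $t_1,\dots,t_n$ be uniform on $(0,1)$, independent of each other and of $S$. Put $L_i=\mathbf 1\{L(\mathbf w,z_i)>t_i\}$ and $\hat r=n^{-1}\sum_iL_i$. Let $R$ contain each index independently with probability $p$, and define

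$$\Lambda(\mathbf w)=\mathbb E_R\Big[\prod_{i\in R}\frac{1-L_i}{1-r}\ \prod_{j=1}^m\frac{dP_{S,R}}{dP_S}(w_j)\Big].$$

Given $R$, the pairs $(z_i,t_i)_{i\in R}$ are independent of $P_{S,R}$. For fixed $\mathbf w$, each factor $(1-L_i)/(1-r)$ has mean at most $1$. Consequently

$$\mathbb E_{S,t}\int\Lambda\,dP_S^{\otimes m}\le1.\tag{10}$$

We now bound $\Lambda$ from below. Let $G=\{i:L_i=0,\ \ell_i(0)\le M+1\}$. Keeping only the sets $R\subset G$, we obtain

$$\Lambda\ge(1+pa)^{|G|}(1-p)^{n-|G|}\ \mathbb E_\pi\prod_j\frac{dP_{S,R}}{dP_S}(w_j),\qquad\pi_i=\frac{p(1+a)}{1+pa}\,\mathbf 1\{i\in G\}.$$

This $\pi$ is admissible, with $\pi_i\le c$ and $\Pi\le|G|(pa)^2+(n-|G|)p^2$. Apply Lemma 6, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$\log\Lambda\ge p\big[\,|G|\,a(1-\zeta a)-(n-|G|)(1+\zeta)\big]-Cm\,d_S-C\,\Xi(\mathbf w),$$

where $\zeta=C_2mp$ for a constant $C_2$ which does not depend on $c$. We choose $c$ so that $\zeta\le\lambda/4$, and hence $\zeta a\le1/4$.

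Suppose that $L_i=0$ but $i\notin G$. Then $\ell(w_1,z_i)\le M$ by (B), while $\ell_i(0)>M+1$. Such an index contributes at least $1$ to $\Xi(w_1)$. Thus $n-|G|\le n\hat r+\Xi(\mathbf w)$, and after enlarging $C$ we may replace $|G|$ by $n(1-\hat r)$. The bracket, divided by $n$, becomes

$$(1-\hat r)\,a(1-\zeta a)-\hat r(1+\zeta)=\frac{(r-\hat r)(1-\zeta a)-\zeta\hat r}{1-r}.$$

If $\hat r\le(1-2\lambda)\mathrm{gen}(\mathbf w)$, then $\hat r\le(1-\lambda)r$. It follows that $\zeta\hat r\le(r-\hat r)/4$, so the last display is at least $(r-\hat r)/2$. If instead $\hat r>(1-2\lambda)\mathrm{gen}(\mathbf w)$, the exponent in the next formula is negative. In both cases,

$$\exp\Big(\frac{pn}2\big((1-2\lambda)\mathrm{gen}(\mathbf w)-\hat r\big)-Cm\,d_S-C\,\Xi(\mathbf w)\Big)\le1+\Lambda(\mathbf w).$$

Average over the $t_i$. By Jensen's inequality, $\hat r$ may then be replaced by $\mathrm{emp}(S,\mathbf w)=n^{-1}\sum_iL(\mathbf w,z_i)$. By (10) and Markov's inequality, with probability at least $1-\delta$ over $S$,

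$$\int\exp\Big(\frac{pn}2\big((1-2\lambda)\mathrm{gen}(\mathbf w)-\mathrm{emp}(S,\mathbf w)\big)-Cm\,d_S-C\,\Xi(\mathbf w)\Big)\,dP_S^{\otimes m}\le\frac2\delta.$$

On this event, convex duality gives for every $Q$

$$\frac{pn}2\big((1-2\lambda)\mathrm{gen}_m(Q)-\mathrm{emp}_m(S,Q)\big)\le mD[Q\,\|\,P_S]+Cm\,d_S+Cm\,\mathbb E_Q\Xi+\log\frac2\delta.$$

Relative entropy does not increase when we pass from $w$ to $v$. Lemma 1(c) with $q=q_*$ therefore gives $\mathbb E_Q\Xi\le C(D[Q\,\|\,P_S]+d_S)$.

Finally, substitute $p=c\lambda/m$ and replace $\lambda$ by $\lambda/4$. Since $(1-\lambda/2)^{-1}\le1+\lambda$ for $\lambda\le1$, Theorems 1 and 2 follow. ∎

### 2.7 An Extension to Bayes Predictors

The Bayes predictor uses the mean $\mu_Q(x)=\mathbb E_Qu(x)$. Call $Q$ *marginally log-concave* if $u(x)$ has a log-concave law, possibly degenerate, for every $x$. The exact posterior and all Gaussian approximations have this property. The next bound involves only the empirical margin error of the Bayes predictor itself, with a coefficient arbitrarily close to one.

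**Theorem 3.** *Assume (A). Fix $t\in(0,M]$, $\lambda\in(0,1]$ and $\delta\in(0,1)$, and let $m=\lceil e\log(4/\lambda)\rceil$. With probability at least $1-\delta$, for all marginally log-concave $Q$ and all margins $\alpha>0$,*

$$\begin{aligned}\Pr_{(x,y)}\{\ell_y(\mu_Q(x))\ge t\}\le{}&\frac{1+\lambda}n\,\#\{i:\ell_{y_i}(\mu_Q(x_i))>t-\alpha\}\\&+C\Big(\frac{m^2}\lambda+\frac m{\alpha^2}\Big)\frac{D[Q\,\|\,P_S]+d_S+\log(2/\delta)}n.\end{aligned}$$

*Proof.* We apply Theorem 2 with $\lambda/4$ and $L=\mathbf 1\{\ell\ge t\}$, and assume that $D=D[Q\,\|\,P_S]$ is finite.

Suppose that $\ell_y(\mu_Q(x))\ge t$. By convexity, $\{\ell_y\ge t\}$ contains a closed half-space through $\mu_Q(x)$, which has probability at least $1/e$. Since $(1-1/e)^m\le\lambda/4$,

$$\mathrm{gen}_m(Q)\ge(1-\lambda/4)\Pr\{\ell_y(\mu_Q(x))\ge t\}.$$

Let $\bar v=\mathbb E_Qv$. If $\ell_i(\bar v)\le t-\alpha$, then (6) gives $Q\{\ell_i\ge t\}\le C_0J_Q(\ell_i)/\alpha^2$. A union bound over the committee yields

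$$n\,\mathrm{emp}_m(S,Q)\le\#\{i:\ell_i(\bar v)>t-\alpha\}+\frac{C_0m}{\alpha^2}\big(\mathbb E_Qg_*-g_*(\bar v)\big).$$

It remains to bound the last difference. From $g_*(v)/2\ge g_*(v/2)$ we get $\log\mathbb E_*e^{g_*/2}\le X(\emptyset,0)\le d_S$. Convex duality then gives $\mathbb E_Qg_*\le2D+2d_S$. Integration by parts gives $\mathbb E_*\nabla g_*=0$ and $\mathbb E_*v^T\nabla g_*=d_S$, so

$$g_*(\bar v)\ge\mathbb E_*\big[g_*(v)+\nabla g_*(v)^T(\bar v-v)\big]\ge-d_S.$$

The difference is thus at most $2D+3d_S$. The theorem follows because $(1+\lambda/4)/(1-\lambda/4)\le1+\lambda$. ∎

## 3 Application to Gaussian Process Models

### 3.1 Binary and Multi-class Classification

For binary labels let $\ell_y(u)=-\log f(yu)$, with any bias absorbed in the prior mean. For logit noise, $\ell'^2/\ell''=e^\ell-1$. For probit noise, this ratio equals $r(s)/(r(s)+s)$, where $s=yu$ and $r=f'/f$. It is continuous, and at most $1$ for $s\ge0$, so it is bounded on each sublevel set of $\ell$. Thus (A) holds in both cases.

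The zero-one loss satisfies (B) with $M=\log2$. Hence (2) and (3) hold, with an absolute constant, for Gibbs classifiers in the logit and probit models of [1]. Theorem 3 with $t=\log2$ bounds the error of the Bayes classifier $\operatorname{sgn}\mu_Q(x)$. For fixed $\lambda$ and margin, its complexity term is of order $(D[Q\,\|\,P_S]+d_S+\log(2/\delta))/n$. The corresponding term in the theorem of Meir and Zhang [13] is of order $\sqrt{D[Q\,\|\,P]/n}$.

For $k$ classes with softmax noise, write $\ell_y=\log(1+e^g)$, where $g=\log\sum_{j\ne y}e^{u_j-u_y}$ is convex. With $s=e^g/(1+e^g)$ we have $\nabla\ell_y=s\nabla g$ and $\nabla^2\ell_y\succeq s(1-s)\nabla g\nabla g^T$. So (A) holds with $\kappa=e^{M+5}$, whatever the value of $k$.

If a case counts as an error whenever its true label receives probability at most $1/2$, we may take $M=\log2$. This loss dominates the zero-one loss, and the constant is then independent of the number of classes. The zero-one loss itself satisfies (B) with $M=\log k$, in which case the constant depends on $k$.

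### 3.2 Regression

For Gaussian noise, the empirical quantities are explicit. Fix the kernel $K$ of a GP and a ridge parameter $\varrho>0$, and let

$$\mu(x)=\mathbf k(x)^T(\mathbf K+\varrho I)^{-1}\mathbf y,\qquad d_S=\operatorname{tr}\mathbf K(\mathbf K+\varrho I)^{-1},$$

where $\mathbf k(x)=(K(x,x_i))_i$.

**Theorem 4.** *Fix $B>0$, $\lambda\in(0,1]$ and $\delta\in(0,1)$, and let $\phi(r)=\min\{r^2,B^2\}$. For any distribution on $\mathcal X\times\mathbb R$, with probability at least $1-\delta$,*

$$\mathbb E_{(x,y)}\phi(y-\mu(x))\le\frac{1+\lambda}n\sum_{i=1}^n\phi(y_i-\mu(x_i))+CB^2\,\frac{\log^2(8/\lambda)}\lambda\cdot\frac{d_S+\log(2/\delta)}n,$$

*where $C$ is an absolute constant.*

No bound on the targets, their moments, the kernel or the norm of $\mu$ is required.

*Proof.* Take the centred prior with kernel $(B^2/\varrho)K$, and let $\ell_y(u)=(y-u)^2/(2B^2)$ and $L=\min\{2\ell,1\}$. Then (A) and (B) hold with $M=1/2$ and $\kappa=11$. The posterior mean is $\mu$, and $\mathbf A=B^2\mathbf K(\mathbf K+\varrho I)^{-1}$. So the effective number of parameters is the stated $d_S$, and $\operatorname{tr}\mathbf A=B^2d_S$.

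Let $m=\lceil\log_2(8/\lambda)\rceil$. By symmetry, a posterior draw satisfies $L(w,z)\ge L(\mu,z)$ with probability at least $1/2$. Hence $\mathrm{gen}_m(P_S)\ge(1-\lambda/8)\,\mathbb E_zL(\mu,z)$.

Since $\sqrt L$ is $B^{-1}$-Lipschitz in $u(x)$,

$$\max_jL(w_j,z_i)\le\Big(1+\frac\lambda8\Big)L(\mu,z_i)+\Big(1+\frac8\lambda\Big)\sum_j\frac{(u_j(x_i)-\mu(x_i))^2}{B^2}.$$

After taking expectations and summing over $i$, the last sum equals $m\,d_S$. Now apply Theorem 2 with $\lambda/8$ and $Q=P_S$, and use $(1+\lambda/8)^2/(1-\lambda/8)\le1+\lambda$. ∎

## 4 Related Work

Moving the prior towards the posterior is an established aim of PAC-Bayesian analysis. Ambroladze et al. [14] learn the prior on part of the sample. Catoni [15] and Lever et al. [16] use localised priors defined through the true risk. Dziugaite and Roy [17] allow priors chosen with differential privacy.

The closest statement to Theorem 1 is due to Rivasplata et al. [18], who use an empirical Gibbs distribution as the prior. Their stability argument requires a bounded training loss and adds a term proportional to the inverse temperature divided by $n$. This term does not vanish for Bayesian inference, where the inverse temperature is $n$. Maurer [19] treats low temperatures, with a complexity determined by the prior mass of hypotheses with small empirical loss. Kuzborskij et al. [20] obtain an effective dimension in distribution-dependent excess risk bounds for Gibbs learning. We know of no earlier result which admits the full-sample Bayesian posterior as prior at an observable cost of order $d_S$.

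Livni and Moran [21] showed that bounds based on $D[Q\,\|\,P]$ with a fixed prior cannot certify the learnability of thresholds on the line. This obstruction does not apply to our complexity term, since $d_S\le2$ on every sample for affine functions of one variable. Effective parameter counts are also familiar from MacKay's evidence framework [3] and from information criteria [22], where their justification is approximate or asymptotic.

Several ideas in the proof are borrowed.

- Holding out a random subset whose removal leaves the output unchanged is the method of stable compression [23, 24]. Lemma 6 supplies a substitute for posteriors, which depend on every case.
- Priors built from random subsamples appear in [25].
- The measure $\nu_1$ in Lemma 2 is the cavity distribution of Opper and Winther [26].
- The proof of Lemma 1(b,c) follows Maurey [27].
- Committees of posterior draws were used for margin bounds in [28], and the half-space property of the mean was applied to Bayes point classifiers in [29].

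## 5 Three Examples

**The term $d_S$ has the right order.** Let $x$ be uniform on a set of size $N_0\gg n^2$, and let the labels be independent fair signs. Take the centred prior with kernel $s^2\mathbf 1\{x=x'\}$, probit noise and zero-one loss. Every rule has generalisation error $1/2$.

With probability at least $1-n^2/N_0$ the inputs are distinct. Under $P_S$, each $y_iu(x_i)$ then has the law of $sg_1$ conditioned on $sg_1+g_2>0$, for independent standard normal $g_1,g_2$. With $\rho=s/\sqrt{1+s^2}$, its variance is $s^2(1-2\rho^2/\pi)$, and it is negative with probability $\frac12-\frac1\pi\arcsin\rho$. Hence

$$d_S=\frac{2n\rho^2}\pi,\qquad\mathrm{gen}(P_S)-\mathrm{emp}(S,P_S)=\frac{\arcsin\rho}\pi\ge\sqrt{\frac{d_S}{2\pi n}}.$$

The dependence on $d_S$ in (3) is therefore optimal up to a constant, at every ratio $d_S/n\in(0,2/\pi)$.

**Assumption (B) cannot be reduced to boundedness.** Keep the same inputs and prior. Take $y=\pm s^{-2}$ with fair signs, $\ell_y(u)=(y-u)^2/2$ and $L=\mathbf 1\{yu\le0\}$. For distinct inputs, $\operatorname{sgn}(y_i)u(x_i)$ has posterior mean $1/(1+s^2)$ and variance $s^2/(1+s^2)$. As $s\to0$, both $d_S$ and the empirical error tend to zero, while the generalisation error remains $1/2$.

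**The norm alone can spoil the classical bound.** Take $x=y=\pm1$, logit noise, and $u(x)=\omega x/\sqrt n$ with $\omega\sim N(0,1)$. The posterior mode is $\omega_*=t\sqrt n$, where $t(1+e^t)=1$, so that $t>0.4$. Strong log-concavity and integration by parts give $\mathbb E_{P_S}(\omega-\omega_*)^2\le1$. Thus, for $n\ge7$,

$$D[P_S\,\|\,P]\ge\tfrac12(\mathbb E_{P_S}\omega)^2\ge\tfrac12(0.4\sqrt n-1)^2.$$

The bound (1) for $Q=P_S$ therefore stays away from zero as $n$ grows. In contrast, $d_S\le1$ and $\mathrm{emp}(S,P_S)\le1/(0.16n)$, so Theorem 1 certifies an error of order $\log(2/\delta)/n$.

## 6 Discussion

Under assumptions (A) and (B), a GP posterior can serve as the reference measure in its own PAC-Bayesian bound. Exact inference pays for the effective number of parameters. An approximation pays in addition for its divergence from the exact posterior, which is the quantity that variational inference minimises.

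The results have four main limitations.

- The constants produced by our proof are large. We have not settled Seeger's request for a Bayes classifier bound which is numerically as tight as his Gibbs bound at practical sample sizes. By a union bound, one may always report the smaller of (1) and (3).
- For non-Gaussian likelihoods, evaluating $d_S$ and $D[Q\,\|\,P_S]$ requires integration against a log-concave posterior. The theorem does not permit substituting the covariance of an approximation.
- Hyperparameters must be fixed in advance, or chosen from a countable list at the usual union bound cost.
- Assumption (A) excludes piecewise linear training losses such as the hinge loss.
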